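\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\DeclareMathOperator{\E}{E}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\algline}{\rule{\textwidth}{0.2mm}}
\newcommand{\Lb}{\Lambda_{\mathrm{blind}}}
\newcommand{\La}{\Lambda_{\mathrm{all}}}
\newcommand{\Li}{\Lambda_{\mathrm{IS}}}

\title{How lazy can ABC be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazy ABC saves time by abandoning simulations at random and reweighting the survivors. This paper determines how large the saving can be for datasets of $n$ independent observations, and whether the stopping rule needs to look at the parameter. Take a regular model with $p$ parameters, proposals from the prior, and rules which look only at the simulated output. The best gain in effective sample size per unit cost has order $\sqrt n$ for $p=1$, order $n/(\log n\log\log n)$ for $p=2$, and order $n$ for $p\ge3$. One explicit rule attains all three rates. Letting the rule use the parameter, with full knowledge of the model, improves the order only when $p=2$. In this critical case the exact leading constant is found. The rates follow from a formula valid for any doubling prior, which also covers singular models. Sharp rates are also given when only $K$ stopping decisions are allowed. For $p\ge3$ this costs a power of $n$ if the decision times are fixed, and the $K$ times iterated logarithm of $n$ if they are random.
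\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) keeps a proposed parameter $\theta$ when a dataset simulated under it resembles the observed one. Most of its effort goes into datasets which are thrown away. Lazy ABC (Prangle, 2016) interrupts such simulations at random, and divides the weight of a completed one by its probability of completion. The target is preserved, and time is saved at the price of more variable weights. Prangle derived the form of the best rule for one stopping decision, and reported gains of up to about eight in examples.

This paper asks how large the gain can be. Suppose a dataset consists of $n$ independent observations, generated one at a time. Can lazy ABC remove the factor $n$ from the cost? And must the rule first learn which parameters are promising?

In more detail, call a rule \emph{blind} if it uses the simulated output but not $\theta$. The main decision statistics in both of Prangle's examples are of this kind. Write the efficiency gain over ABC rejection sampling as $n/\Lambda$, so that lazy ABC performs as if a dataset cost $\Lambda$ observations. Table \ref{tab:rates} gives the order of the smallest possible $\Lambda$ in a regular model with $p$ parameters. Each entry is proved as both an upper and a lower bound.

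\begin{table}[htp]
\centering
\fbox{\small
\begin{tabular}{l|ccc}
Rules allowed & $p=1$ & $p=2$ & $p\ge3$\\ \hline
Blind, one decision at a fixed time & $n^{2/3}$ & $n^{1/2}$ & $n^{2/(p+2)}$\\
Blind, one decision at a random time & $n^{1/2}$ & $(\log n)^2$ & $\log n$\\
Blind, $K\ge2$ decisions at random times & $n^{1/2}$ & $\log n\log\log n$ & $\ell_K$\\
All blind rules & $n^{1/2}$ & $\log n\log\log n$ & $1$\\
All rules & $n^{1/2}$ & $1$ & $1$\\
All rules and importance densities & $n^{1/2}$ & $1$ & $n^{1-p/2}$
\end{tabular}}
\caption{\label{tab:rates}Order of the optimal $\Lambda$. Standard ABC has $\Lambda=n$. Proposals come from the prior except in the last row, and $\ell_K$ is the $K$ times iterated logarithm of $n$.}
\end{table}

Three conclusions stand out. With one parameter, blind stopping is within a constant factor of the best importance sampler, so it can replace knowledge of where the posterior lies. With three or more, the factor $n$ disappears entirely, although no fixed number of blind decisions achieves this. With exactly two, and only then, ignoring $\theta$ loses an unbounded factor against general rules. The optimal blind value is then
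\[
\Lambda\sim\frac{2\pi\,\rho(\theta_0)}{\sqrt{\det I(\theta_0)}}\,\log n\,\log\log n,
\]
where $\rho$ is the prior density, $I$ the Fisher information and $\theta_0$ the true parameter.

Later work has extended lazy ABC and optimised related schemes for a given simulator. Examples are general kernels (Prangle, 2015), multifidelity estimators (Prescott and Baker, 2020; Prescott et al., 2021; Cao et al., 2026) and delayed acceptance (Everitt and Rowi\'nska, 2021). Large sample theory for ABC (Frazier et al., 2018; Li and Fearnhead, 2018) describes acceptance rates and the value of a well placed proposal, but for complete simulations. No earlier result on how the optimal gain from early stopping grows with $n$ is known to the author.

The closest mathematical precedents are in sequential testing. The change of measure used below goes back to the iterated logarithm bound of Farrell (1964). Chen et al.\ (2017) showed that testing the sign of a Gaussian mean, whose size is drawn from a distribution on dyadic scales, incurs a loss at least proportional to the entropy of that distribution. The associated gap entropy conjecture for best arm identification was settled by Aronow et al.\ (2026) and Yao et al.\ (2026). The factor $\log\log n$ above is an entropy of this kind. A change of regime at exponent two also occurs for bandits with infinitely many arms, where Carpentier and Valko (2015) found the critical rate up to logarithmic factors. What is added here is the treatment of unbiased randomised rules, a two-sided formula for all doubling priors, the exact critical constant, and the rates for $K$ decisions.

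Section \ref{sec:setting} gives the setting and Section \ref{sec:alg} the proposed rule. Section \ref{sec:theory} states the results, Section \ref{sec:examples} gives examples and Section \ref{sec:discussion} is a discussion. The proofs are in the appendices.

\section{Lazy ABC with many observations}\label{sec:setting}

Let $\theta$ have prior $\Pi$. Given $\theta$, let $Y_1,\dots,Y_n$ be independent with law $P_\theta$, each costing one unit to simulate. The symbols $P_\theta,\E_\theta$ also refer to the whole sequence, and $P,\E$ to the joint law with $\theta\sim\Pi$. For a function $f$ with values in $\mathbb R^d$ put $S_t=t^{-1}\sum_{i\le t}f(Y_i)$, and let $s_n$ be the observed value of $S_n$. Let $L$ be the indicator of ABC acceptance, the main example being
\begin{equation}\label{eq:L}
L=\ind\{|S_n-s_n|\le\epsilon_n\}.
\end{equation}
Write $Q=P(\,\cdot\mid L=1)$ for the law of an accepted simulation.

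\subsection{Rules and efficiency}\label{sec:rules}

A \emph{rule} is a sequence $1=A_0\ge A_1\ge\dots\ge A_{n-1}\ge0$, where $A_t$ is a function of $(\theta,Y_{1:t})$ and $Q(A_{n-1}>0)=1$. Given an independent uniform variable $U$, observation $Y_{t+1}$ is generated if and only if $U<A_t$. Thus $A_t$ is the product of the continuation probabilities so far, and each proposal costs at least one unit. The weight is $W=L\,\ind\{U<A_{n-1}\}/A_{n-1}$, read as zero for an abandoned simulation. Define
\begin{equation}\label{eq:Lambda}
v=\E_Q(1/A_{n-1}),\qquad T=\sum_{t=0}^{n-1}\E A_t,\qquad \Lambda(A)=vT.
\end{equation}
Then $\E W=P(L=1)$, $\E W^2=vP(L=1)$ and the expected cost is $T$. Prangle's asymptotic efficiency, effective sample size per unit cost, is therefore $(\E W)^2/(T\E W^2)=P(L=1)/\Lambda(A)$. If proposals come from $g(\theta)\Pi(d\theta)$ with $g>0$, the same formula holds with $g(\theta)A_t$ replacing $A_t$ in \eqref{eq:Lambda}.

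A rule is \emph{blind} if each $A_t$ is a function of $Y_{1:t}$ alone. It may still be designed with knowledge of the model and the observed data. Let $\Lb$, $\La$ and $\Li$ be the infima of $\Lambda$ over blind rules, all rules, and all pairs $(g,A)$ respectively.

Blind rules are minimax when the labelling of the parameters is unknown. For instance, let $\Pi$ be uniform on a torus, and let $A^z$ be the rule $A$ supplied with $\theta+z$ in place of $\theta$. The geometric mean $\bar A_t=\exp\int\log A_t^z\,dz$ is blind. H\"older's inequality, applied to each of $v$ and $T$, gives $\Lambda(\bar A)\le\sup_z\Lambda(A^z)$.

\subsection{Notation and conditions}

Fix a parameter value $\theta_0$ and write $P_0,\E_0$ for $P_{\theta_0},\E_{\theta_0}$. Put
\[
\mu(\theta)=\E_\theta f(Y_1),\qquad r=r(\theta)=|\mu(\theta)-\mu(\theta_0)|,\qquad V(x)=\Pi(r\le x).
\]
Let $m=\lfloor n/2\rfloor$, $J=\lfloor\log_2m\rfloor$, $\ell_0=n$ and $\ell_{j+1}=\log\ell_j$. For real $t\ge0$ let $\mathcal F_t$ be generated by $Y_{1:\lfloor t\rfloor}$. The norm of $L^2(P_\theta)$ is $\|\cdot\|_\theta$. All statements are for large $n$. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n$, on $\theta$, or on the rule in a lower bound.

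The following conditions are assumed in the main results.
\begin{itemize}
\item[C1] $|s_n-\mu(\theta_0)|\lesssim n^{-1/2}$, and there is $\varsigma>0$ with $\E_\theta e^{u\cdot(f(Y_1)-\mu(\theta))}\le e^{\varsigma^2|u|^2/2}$ for all $u$ and $\theta$.
\item[C2] There are $B,r_0>0$ with $\chi^2(P_\theta\|P_0)\le Br^2$, for one observation, whenever $r\le r_0$.
\item[C3] There is $D$ with $V(2x)\le DV(x)$ for all $x>0$.
\item[C4] $L$ is a symmetric function of $Y_{1:n}$. There are $q_n>0$ and $c_0>0$ such that $\E_\theta L\gtrsim q_n$ when $r\le n^{-1/2}$, and $\|\E_\theta(L\mid\mathcal F_m)\|_\theta\lesssim q_ne^{-c_0nr^2}$ for all $\theta$.
\end{itemize}
Condition C2 says that parameters with nearly the right mean summary have nearly the right law. Condition C3 is the doubling property. Condition C4 says that ABC locates $\mu(\theta)$ to within order $n^{-1/2}$. It holds for the usual tolerances, as follows. Write $\xi_t=\sqrt t\,(S_t-\mu(\theta))$.

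\begin{lemma}\label{lem:C4}
Assume C1 and C2. Then \eqref{eq:L} satisfies C4 in either of these cases.
\begin{itemize}
\item[(a)] $\epsilon_n\asymp n^{-1/2}$, and $f(Y_1)$ has nonsingular covariance under $P_0$.
\item[(b)] $0<\epsilon_n\lesssim n^{-1/2}$, and for large $t$ the $\xi_t$ have densities which are uniformly bounded, and uniformly bounded away from zero on each compact set when $r\le t^{-1/2}$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{app:C4}. \end{proof}

Call the model \emph{regular of dimension $p$} if $\theta_0$ is interior to a parameter space in $\mathbb R^p$ and the following hold. The prior has a density $\rho$ which is continuous and positive at $\theta_0$. For a score function $\psi$,
\[
dP_\theta/dP_0=1+(\theta-\theta_0)^{\mathsf T}\psi+o(|\theta-\theta_0|)\quad\text{in }L^2(P_0).
\]
The matrix $\E_0(f\psi^{\mathsf T})$, which is the derivative of $\mu$ at $\theta_0$, has rank $p$. Finally, $r$ is bounded away from zero outside each neighbourhood of $\theta_0$.

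In a regular model $r\asymp|\theta-\theta_0|$ near $\theta_0$. Hence $V(x)\asymp x^p$ on $(0,1]$, and C2 and C3 hold. The Fisher information $I=\E_0(\psi\psi^{\mathsf T})$ is nonsingular.

\section{A blind stopping rule}\label{sec:alg}

Fix $\kappa>0$ and measure the promise of a partial simulation by
\[
M_t=\exp(-\kappa t|S_t-s_n|^2).
\]
Algorithm \ref{alg:blind} inspects this at times $1,2,4,\dots,2^J$. Given levels $h_0,\dots,h_J\in(0,1]$, it implements the rule
\begin{equation}\label{eq:rule}
A_t=\min\Big\{1,\ \min_{k\le J:\,2^k\le t}M_{2^k}/h_k\Big\}.
\end{equation}
The results hold for any fixed $\kappa\le\min\{1/(24\varsigma^2),c_0/3\}$, which is assumed from now on. The \emph{default levels} are
\[
h^\circ_k=(2+\min\{k,J-k\})^{-2}.
\]
They involve neither the prior nor the number of parameters.

\begin{algorithm}[htp]
\algline\\
{\bf Input:} Prior $\Pi$, number of iterations $N$, observed summary $s_n$, acceptance indicator $L$, scale $\kappa$ and levels $h_{0:J}$.\\
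{\bf Algorithm:} In each of $N$ independent iterations:
\begin{enumerate}
\item[1] Draw $\theta\sim\Pi$ and $U\sim\mathrm{Uniform}(0,1)$. Set $A=1$.
\item[2] For $k=0,\dots,J$: extend the simulation to $2^k$ observations and replace $A$ by $\min\{A,M_{2^k}/h_k\}$. If $U\ge A$, set $W=0$ and end the iteration.
\item[3] Complete the simulation and set $W=L/A$.
\end{enumerate}
{\bf Output:} The $N$ pairs $(\theta,W)$.\\
\algline
\caption{Blind lazy ABC\label{alg:blind}}
\end{algorithm}

\section{Optimal efficiency}\label{sec:theory}

\subsection{Unrestricted stopping}

Define
\[
\Phi(h)=\sum_{k=0}^J2^k\,V\Big(\sqrt{2^{-k}\log(e/h_k)}\Big),\qquad
w_k=2^kV(2^{-k/2}),\qquad h^*_k=\frac{w_k}{\sum_{j=0}^Jw_j}.
\]

\begin{theorem}\label{thm:main}
Assume C1--C4.
\begin{itemize}
\item[(a)] $\La\asymp1+nV(n^{-1/2})$ and $\Li\asymp nV(n^{-1/2})$. The latter order is attained by an importance density with no early stopping.
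\item[(b)] $\Lb\asymp\Phi(h^*)$. This order is attained by Algorithm \ref{alg:blind} with levels $h^*$.
\end{itemize}
\end{theorem}

Informally, a fraction $V(2^{-k/2})$ of proposals cannot be distinguished from $\theta_0$ by time $2^k$, and these cost $w_k$. Each inspection also risks penalising a simulation which would have been accepted. The levels $h_k$ share out this risk, and a small share forces a wide continuation region.

\begin{corollary}\label{cor:rates}
Suppose also that $V(x)\asymp x^p\{\log(e/x)\}^\zeta$ on $(0,1]$, for real $p>0$ and $\zeta\ge0$. Then
\[
\Lb\asymp\begin{cases}
n^{1-p/2}(\log n)^\zeta&p<2,\\
(\log n)^{\zeta+1}\log\log n&p=2,\\
1&p>2.
\end{cases}
\]
Algorithm \ref{alg:blind} with the default levels attains this order in every case. The ratio $\Lb/\La$ is bounded if $p\ne2$, and has order $\log n\log\log n$ if $p=2$.
\end{corollary}

Both results are proved in Appendix \ref{app:main}.

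\subsection{A limited number of decisions}

Fix $K\ge1$. Let $\Lambda^{\mathrm{fix}}_K$ be the infimum of $\Lambda$ over blind rules which can decrease only at $K$ deterministic times, chosen as part of the rule. Let $\Lambda^{\mathrm{ran}}_K$ be the infimum over blind rules which decrease at most $K$ times on every path. These are the blind versions of Examples B1 and B2 of Prangle (2016).

\begin{theorem}\label{thm:K}
Assume C1--C4 and $V(x)\asymp x^p$ on $(0,1]$, where $p>0$. Put $\beta_j=\sum_{i=0}^{j-1}(p/2)^i$. Then
\[
\Lambda_K^{\mathrm{fix}}\asymp n^{1/\beta_{K+1}},\qquad
\Lambda_K^{\mathrm{ran}}\asymp\begin{cases}
n^{1-p/2}&p<2,\\
\ell_1^2&p=2,\ K=1,\\
\ell_1\ell_2&p=2,\ K\ge2,\\
\ell_K&p>2.
\end{cases}
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:K}. \end{proof}

\subsection{Two parameters}

\begin{theorem}\label{thm:sharp}
In a regular model of dimension two satisfying C1 and C4,
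\[
\lim_{n\to\infty}\frac{\Lb}{\log n\,\log\log n}=\Gamma,\qquad\text{where }\Gamma=\frac{2\pi\rho(\theta_0)}{\sqrt{\det I}}.
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:sharp}. \end{proof}

The constant is $2\pi$ times the ratio of the prior density to the unnormalised Jeffreys density. It does not depend on the summary statistics or the tolerance. The rules which approach it monitor an approximation to the score, and so need more knowledge of the model than Algorithm \ref{alg:blind}.

\section{Examples}\label{sec:examples}

\emph{Example 1: Categorical output.} Suppose each run of the simulator returns one of $d+1$ categories, all possible under $\theta_0$. Let $S_t$ list the frequencies of the first $d$. Take $|s_n-\mu(\theta_0)|\lesssim n^{-1/2}$ and use \eqref{eq:L} with $\epsilon_n\asymp n^{-1/2}$. Then C1, C2 and C4 hold, however the category probabilities depend on $\theta$. Theorem \ref{thm:main} applies whenever $V$ is doubling.

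\medskip\noindent
\emph{Example 2: Gaussian output.} Let $P_\theta$ be Gaussian with mean $\mu(\theta)$ and identity covariance, let $f(y)=y$, and take $s_n$ as above. Then $\chi^2(P_\theta\|P_0)=e^{r^2}-1$, and Lemma \ref{lem:C4}(b) covers every tolerance $0<\epsilon_n\lesssim n^{-1/2}$. For $\mu(\theta)=\theta\in\mathbb R^2$ and a standard normal prior, $\Gamma=e^{-|\theta_0|^2/2}$.

\medskip\noindent
\emph{Example 3: Singular models.} Volume functions of the form in Corollary \ref{cor:rates} are characteristic of analytic models, identifiable or not (Watanabe, 2009). In Example 2 take $\mu(\theta)=(\theta_1\theta_2,\theta_3)$, the uniform prior on $[-1,1]^3$, and true parameter zero. Then $V(x)\asymp x^2\log(e/x)$. This three parameter model is critical, with $\La\asymp\log n$ and $\Lb\asymp(\log n)^2\log\log n$.

\section{Discussion}\label{sec:discussion}

This paper has found the order of the best gain available to lazy ABC with independent observations. The gain is unbounded when a regular model is sampled from its prior. It is bounded once the importance density is optimal. Prangle's spatial extremes study, which has a different cost structure, shows the same pattern: its gain fell from about eight to about two when a fitted proposal replaced the prior.

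Theorem \ref{thm:K} shows that the timing of decisions matters more than their number. For large $n$, one decision at a random time beats any fixed number at fixed times. The loss which remains for $p\ge2$ is the price of preserving the target exactly. Indeed, by \eqref{eq:sigma} below, simply discarding a simulation at the first $k$ with $M_{2^k}<\eta h^\circ_k$ loses a fraction $O(\eta)$ of the acceptances. For fixed $\eta$ this biased method costs $O(\Lb)$ with a single decision.

The results have limits. Leading constants are found only in Theorem \ref{thm:sharp}, where convergence can be expected to be slow. Dependent observations and heavy tailed summaries are not covered. Nor are algorithms which learn across iterations, such as sequential Monte Carlo. Extending the rates to Markov simulators would be a natural next step.

\appendix

\section{Preliminary estimates}

Put $a=1/(4\varsigma^2)$. Integrating C1 over a centred Gaussian vector $u$ with covariance $2a$ times the identity gives
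\begin{equation}\label{eq:subg}
\E_\theta e^{a|\xi_t|^2}\le2^{d/2}.
\end{equation}
By C3, $V$ is positive on $(0,\infty)$, and $V(bx)\le Db^\omega V(x)$ for $b\ge1$, where $\omega=\log_2D$. Splitting into shells according to the integer part of $\sqrt u\,r$ gives, for fixed $c>0$ and all $u>0$,
\begin{equation}\label{eq:shell}
\int e^{-cur^2}\,d\Pi\lesssim V(u^{-1/2}).
\end{equation}
When $r\le r_0$, C2 bounds the second moment of the likelihood ratio on $\mathcal F_t$ by $e^{Btr^2}$. So for $G\in\mathcal F_t$, Cauchy--Schwarz gives
\begin{align}
P_\theta(G)^2&\le e^{Btr^2}P_0(G)\qquad(r\le r_0),\label{eq:CS}\\
|P_\theta(G)-P_0(G)|&\lesssim\sqrt t\,r.\label{eq:TV}
\end{align}
The second bound holds for all $\theta$, since it is trivial if $t<1$, if $r>r_0$ or if $Btr^2>1$.

\begin{lemma}\label{lem:Q}
Let $\nu(d\theta)=e^{-c_0nr^2}\Pi(d\theta)/V(n^{-1/2})$, which has bounded mass by \eqref{eq:shell}.
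\begin{itemize}
\item[(a)] If $X\ge0$ is a function of $(\theta,Y_{1:m})$ then $\E_QX\lesssim\int\|X\|_\theta\,d\nu$.
\item[(b)] If $t\le m$ and $G\in\mathcal F_t$ then $|Q(G)-P_0(G)|\lesssim\sqrt{t/n}$.
\end{itemize}
\end{lemma}
\begin{proof}
By C4, $P(L=1)\gtrsim q_nV(n^{-1/2})$. Put $F=\E_\theta(L\mid\mathcal F_m)$. Then $\E_\theta(XL)\le\|X\|_\theta\|F\|_\theta$, which gives (a).

For (b) we may take $t$ to be a positive integer. Choose $\lfloor m/t\rfloor$ disjoint blocks of $t$ observations from $Y_{1:m}$, the first being $Y_{1:t}$. Let $F_j=\E_\theta(L\mid\text{block }j)-\E_\theta L$. These variables are orthogonal, have equal norms by symmetry, and satisfy $\E_\theta(FF_j)=\|F_j\|_\theta^2$. Bessel's inequality gives $\lfloor m/t\rfloor\|F_1\|^2_\theta\le\|F\|^2_\theta$. Using \eqref{eq:TV} and $\E_\theta L\le\|F\|_\theta$,
\begin{align*}
|\E_\theta(L\ind_G)-P_0(G)\E_\theta L|
&\le\|F_1\|_\theta+|P_\theta(G)-P_0(G)|\E_\theta L\\
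&\lesssim\sqrt{t/n}\,(1+\sqrt n\,r)\,q_ne^{-c_0nr^2}.
\end{align*}
Integrate using \eqref{eq:shell}, and divide by $P(L=1)$.
\end{proof}

\begin{lemma}\label{lem:M}
Uniformly over integers $1\le t\le m$ and $0<h\le1$,
\[
\E_Q(1/M_t)\lesssim1,\qquad
\E_\theta M_t\lesssim e^{-\kappa tr^2/3},\qquad
\E\min\{1,M_t/h\}\lesssim V\Big(\sqrt{\log(e/h)/t}\Big).
\]
\end{lemma}
\begin{proof}
Let $Z=\sqrt t\,|S_t-s_n|$. By C1, $|Z-\sqrt t\,r|\le|\xi_t|+C$. Hence
\[
Z^2\le3(tr^2+|\xi_t|^2+C^2),\qquad tr^2\le3(Z^2+|\xi_t|^2+C^2).
\]
Since $6\kappa\le a$ and $3\kappa t\le c_0n/2$, the first inequality and \eqref{eq:subg} give $\|1/M_t\|_\theta\lesssim e^{c_0nr^2/2}$. Lemma \ref{lem:Q}(a) and \eqref{eq:shell} now give the first claim. The second inequality and \eqref{eq:subg} give the second.

For the third put $\lambda=\log(e/h)\ge1$. Then $\min\{1,M_t/h\}\le(M_t/h)^{1/\lambda}\le eM_t^{1/\lambda}$. By Jensen's inequality its $P_\theta$ expectation is $\lesssim e^{-\kappa tr^2/(3\lambda)}$. Apply \eqref{eq:shell}.
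\end{proof}

The lower bounds begin by turning a rule into a sequential test.

\begin{lemma}\label{lem:tau}
Given a rule with $v<\infty$, let $\tau$ be the first $t$ with $A_t<1/(2v)$, or $n$ if there is none. Then $Q(\tau=n)\ge1/2$ and $\E\tau\le2\Lambda(A)$. The same holds with $gA$ in place of $A$. There is a constant $\delta\in(0,1/4]$ such that, for every blind rule, $\tau\ge1$ and $P_0(\tau>\delta n)\ge1/4$.
\end{lemma}
\begin{proof}
The first claim is Markov's inequality for $1/A_{n-1}$. The second follows from $\sum_tA_t\ge\tau/(2v)$. Neither uses $A_0=1$, so both apply to $gA$. For a blind rule, $A_0=1$ and $v\ge1$ give $\tau\ge1$. Also $\{\tau>\delta n\}\in\mathcal F_{\delta n}$, so Lemma \ref{lem:Q}(b) applies.
\end{proof}

The next lemma is a form of Farrell's argument. For an $(\mathcal F_t)$ stopping time $\tau$ with values in $\{1,\dots,n\}$, define
\[
H(u)=\E_0\big[(\tau/u)\ind\{\tau\le u\}\big],\qquad u>0.
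\]
Summing or integrating inside the expectation shows that
\begin{equation}\label{eq:H}
\sum_{k\ge0}H(\delta2^k)\le2,\qquad\int_0^\infty H(u)\,\frac{du}{u}=1.
\end{equation}

\begin{lemma}\label{lem:Farrell}
There is a constant $C$ with the following property. For each $\theta$, $\eta>0$ and $0<u<n$ there is an event $G\in\mathcal F_u$ with
\[
P_0(G)\le\eta^{-2}ur^2H(u),\qquad P_\theta(\tau>u)\ge P_0(\tau>u)-C\eta-P_\theta(G).
\]
\end{lemma}
\begin{proof}
Take $s=\min\{u,\eta^2/r^2\}$ and $G=\{s<\tau\le u\}$. If $s=u$ then $G$ is empty. Otherwise $P_0(G)\le uH(u)/s$, which is the first bound. For the second, write $P_\theta(\tau>u)=P_\theta(\tau>s)-P_\theta(G)$ and apply \eqref{eq:TV} at time $s$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:rates}}\label{app:main}

\subsection{Rules which use the parameter}

For any pair $(g,A)$ with finite $\Lambda$, Lemmas \ref{lem:tau} and \ref{lem:Q}(a) and Cauchy--Schwarz give
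\[
\tfrac12\le Q(\tau>m)\lesssim\int P_\theta(\tau>m)^{1/2}\,d\nu\lesssim\left\{\frac{P(\tau>m)}{V(n^{-1/2})}\right\}^{1/2}.
\]
So $\Lambda\ge\E\tau/2\gtrsim nV(n^{-1/2})$. When $g=1$ we also have $\Lambda\ge1$.

Conversely, take $A_t=e^{-c_0nr^2/2}$ for $t\ge1$. Lemma \ref{lem:Q}(a) and \eqref{eq:shell} give $v\lesssim1$ and $T\lesssim1+nV(n^{-1/2})$. Taking instead $g\propto e^{-c_0nr^2/2}$ and $A\equiv1$ gives $v\lesssim V(n^{-1/2})$ and $T=n$. This proves (a).

\subsection{Blind rules}

The rule \eqref{eq:rule} has $1/A_{n-1}\le1+\sum_kh_k/M_{2^k}$. As $n<2^{J+2}$, it also has $\sum_tA_t\le1+3\sum_k2^kA_{2^k}$. By Lemma \ref{lem:M} and $\Phi(h)\ge V(1)$,
\begin{equation}\label{eq:upper}
v\le1+C\sum_kh_k,\qquad T\lesssim\Phi(h).
\end{equation}
Taking $h=h^*$ gives the upper bound in (b).

For the lower bound take a blind rule with $v<\infty$, and $\tau$ from Lemma \ref{lem:tau}. For $0\le k\le J$ set
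\[
u_k=\delta2^k,\qquad h_k=\{H(u_k)+2^{-k}\}/4,\qquad\lambda_k=\log(e/h_k).
\]
Then $\sum_kh_k\le1$ by \eqref{eq:H}. Apply Lemma \ref{lem:Farrell} at $u_k$, with $\eta$ fixed so that $C\eta\le1/16$. Suppose that $r\le r_0$ and $u_kr^2\le\gamma\lambda_k$, where $\gamma\le1/(2B)$. By \eqref{eq:CS},
\[
P_\theta(G)^2\le e^{\lambda_k/2}\,\eta^{-2}\gamma\lambda_k\cdot4h_k
=4e\,\eta^{-2}\gamma\,\lambda_ke^{-\lambda_k/2}\le8\gamma/\eta^2.
\]
Fix $\gamma>0$ so small that $P_\theta(G)\le1/16$. Then $P_\theta(\tau>u_k)\ge1/8$ for all such $\theta$. Using $V(\min\{r_0,x\})\ge V(r_0)V(x)$ and C3,
\[
2\Lambda(A)\ge\E\tau\ge\sum_k\frac{u_k}{2}P(\tau>u_k)\gtrsim\Phi(h).
\]

It remains to show that $\Phi(h^*)\lesssim\Phi(h)$. Put $\bar w=\sum_kw_k$, so that $\bar w\le\Phi(h)$. If $h_k\le\sqrt{h_k^*}$ then $\log(e/h^*_k)\le2\log(e/h_k)$, and the $k$th term of $\Phi(h^*)$ is at most $D$ times that of $\Phi(h)$. Otherwise that term is at most
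\[
D\bar w\,h_k^*\{\log(e/h_k^*)\}^{\omega/2}\lesssim\bar w\sqrt{h_k^*}\le\bar wh_k.
\]
Terms of this second kind sum to $O(\bar w)$. This proves (b).

\subsection{Proof of Corollary \ref{cor:rates}}

Here $w_k\asymp2^{k(1-p/2)}(k+1)^\zeta$. The default levels have bounded sum, so \eqref{eq:upper} gives $\Lambda\lesssim\Phi(h^\circ)$.

For $p\ne2$ use $\Phi(h^\circ)\lesssim\sum_kw_k\{\log(e/h_k^\circ)\}^{\omega/2}$. The $w_k$ decay geometrically away from $k=J$ if $p<2$, and away from $k=0$ if $p>2$. So the sum is $O(w_J)$ or $O(1)$ respectively. The matching lower bound is $\Phi(h^*)\ge\bar w$.

For $p=2$ we have $\bar w\asymp J^{\zeta+1}$, and $V(\sqrt\lambda\,x)\lesssim\lambda V(x)$ for $x\le1\le\lambda$. Hence $\Phi(h^\circ)\lesssim J^{\zeta+1}\log J$. For $k\ge J/2$ we have $h_k^*\asymp1/J$, so the $k$th term of $\Phi(h^*)$ has order $J^\zeta\log J$. This gives the matching lower bound. The claim about the ratio follows from Theorem \ref{thm:main}(a).

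\section{Proof of Theorem \ref{thm:K}}\label{app:K}

Constants in this appendix may depend on $K$.

\subsection{Fixed times}

Put $x=n^{1/\beta_{K+1}}$, $t_j=\lceil x^{\beta_j}\rceil$ for $1\le j\le K$, and $t_{K+1}=n$. For large $n$, $t_K\le m$. Take $A_t=\min_{j\le K:\,t_j\le t}M_{t_j}$, an empty minimum being $1$. Since $\beta_{j+1}=1+p\beta_j/2$, Lemma \ref{lem:M} gives
\[
v\lesssim1,\qquad T\lesssim t_1+\sum_{j=1}^Kt_{j+1}t_j^{-p/2}\lesssim x.
\]

Conversely, take a blind rule with decision times $t_1<\dots<t_K$, and put $t_{K+1}=n$. The time $\tau$ of Lemma \ref{lem:tau} is one of the $t_j$, so $t_1\lesssim\Lambda$ and $t_{j+1}P(\tau>t_j)\lesssim\Lambda$. If $t_j\le\delta n$, then \eqref{eq:TV} gives $P_\theta(\tau>t_j)\ge1/8$ whenever $\sqrt{t_j}\,r$ is below a small constant. So $P(\tau>t_j)\gtrsim t_j^{-p/2}$, and $t_{j+1}\lesssim\Lambda t_j^{p/2}$. Iterating up to the first $j$ with $t_j>\delta n$ gives $n\lesssim\Lambda^{\beta_j}\le\Lambda^{\beta_{K+1}}$.

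\subsection{Random times: upper bounds}

Let $\sigma(h)$ be the first time $2^k$, $k\le J$, with $M_{2^k}<h_k$, or $n$ if there is none. Markov's inequality, the bound $\ind\{\sigma(h)>2^k\}\le\min\{1,M_{2^k}/h_k\}$ and Lemma \ref{lem:M} give
\begin{equation}\label{eq:sigma}
Q(\sigma(h)=2^k)\lesssim h_k,\qquad\E\sigma(h)\lesssim\Phi(h).
\end{equation}

For $p<2$ take $h_k=(2^k/n)^2$ and $\sigma=\sigma(h)$. Let $A_t$ drop from $1$ to $\sigma/n$ at time $\sigma$. Then $v\lesssim1+\sum_k2^k/n\lesssim1$, and
\[
T\le2\E\sigma\lesssim\sum_k2^{k(1-p/2)}(J-k+1)^{p/2}\lesssim n^{1-p/2}.
\]

For $p\ge2$ put $\sigma_0=n$, and $\sigma_j=\sigma(h^\circ/\ell_{j-1})$ for $1\le j\le K$. Take
\[
A_t=\min\{1/\ell_{j-1}:1\le j\le K,\ \sigma_j\le t\},
\]
again with an empty minimum equal to $1$. This decreases at most $K$ times. By \eqref{eq:sigma}, $v\le1+\sum_j\ell_{j-1}Q(\sigma_j<n)\lesssim1$. If $\sigma_K\le t<n$, the smallest $j$ with $\sigma_j\le t$ satisfies $t<\sigma_{j-1}$ and $A_t\le1/\ell_{j-1}$. Therefore
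\begin{equation}\label{eq:ladder}
T\le\E\sigma_K+\sum_{j=0}^{K-1}\E\sigma_j/\ell_j.
\end{equation}
By C3, $V(\sqrt{x+y})\lesssim V(\sqrt x)+V(\sqrt y)$. So for $j\ge1$, \eqref{eq:sigma} gives
\[
\E\sigma_j\lesssim\Phi(h^\circ)+\sum_k2^k\min\{1,(\ell_j/2^k)^{p/2}\}.
\]
This is $O(\ell_j)$ when $p>2$, and then \eqref{eq:ladder} gives $T\lesssim\ell_K$. When $p=2$ it is $O(\ell_1\ell_2+\ell_1\ell_j)$. Then $T\lesssim\ell_1^2$ for $K=1$ and $T\lesssim\ell_1\ell_2$ for $K=2$. The rule for $K=2$ is also admissible for larger $K$.

\subsection{Random times: lower bounds}

Corollary \ref{cor:rates} covers $p<2$, and $p=2$ with $K\ge2$. The other cases use the fact that a rule cannot fall too quickly. Markov's inequality gives $Q(A_t\le x)\le vx$ for $x>0$. So for a blind rule, $t\le m$ and $r\le r_0$, Lemma \ref{lem:Q}(b) and \eqref{eq:CS} give
\begin{equation}\label{eq:fall}
P_\theta(A_t\le x)^2\le e^{Btr^2}\big(vx+C\sqrt{t/n}\big).
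\end{equation}

\emph{The case $p=2$, $K=1$.} We may assume $\Lambda\le\ell_1^2$, so that $v,T\le\ell_1^2$. Take $x=n^{-1/2}$ and $\ell_1\le t\le n^{1/4}$. The right side of \eqref{eq:fall} is $o(1)$ when $tr^2\le\min\{r_0^2,1/(4B)\}\,\ell_1$. Hence $P(A_t>x)\gtrsim\ell_1/t$.

If $x<A_t<1$, the only decision has been used, so $\sum_sA_s\ge nx$. This event has $P$ probability at most $Tn^{-1/2}=o(1/t)$. Thus $P(A_t=1)\gtrsim\ell_1/t$, and summing over $t$ gives $T\gtrsim\ell_1^2$.

\emph{The case $p>2$.} Assume $\Lambda<\infty$, and choose $\theta$ with $r\le r_0$ and $\E_\theta\sum_tA_t\le\Lambda/V(r_0)$. Put $t_1=\lceil4\Lambda/V(r_0)\rceil$, so that $v\le t_1\lesssim\Lambda$. With $P_\theta$ probability at least $3/4$ we have $\sum_tA_t\le t_1$, and hence
\begin{equation}\label{eq:above}
A_t\le t_1/(t+1)\qquad\text{for all }t<n.
\end{equation}
On the other hand, \eqref{eq:fall} gives
\[
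P_\theta(A_t\le e^{-bt}/t_1)\le e^{Br_0^2t/2}\{e^{-bt/2}+C(t/n)^{1/4}\}.
\]
Fix $b$ large and then $\gamma>0$ small, with $(b+2)\gamma\le1/2$, so that these bounds sum to at most $1/2$ over $1\le t\le\gamma\ell_1$. Some path then satisfies both \eqref{eq:above} and
\begin{equation}\label{eq:below}
A_t>e^{-bt}/t_1\qquad\text{for }1\le t\le\gamma\ell_1.
\end{equation}
Define the increasing sequence $t_{j+1}=\lceil e^{(b+2)t_j}\rceil$, so that $t_{j+1}\ge t_1^2e^{bt_j}$. Suppose $t_K\le\gamma\ell_1$. Then $t_{K+1}<n$, and \eqref{eq:above} and \eqref{eq:below} give
\[
1>A_{t_1}>A_{t_2}>\dots>A_{t_{K+1}}
\]
on this path. This needs $K+1$ decisions. So $t_K>\gamma\ell_1$. Since $t_j\gtrsim\log t_{j+1}$, it follows that $\Lambda\gtrsim t_1\gtrsim\ell_K$.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Put $\Delta=\Delta(\theta)=\frac12(\theta-\theta_0)^{\mathsf T}I(\theta-\theta_0)$. The area of an ellipse gives
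\begin{equation}\label{eq:area}
\Pi(\Delta\le x)\sim\Gamma x\qquad\text{as }x\downarrow0.
\end{equation}
Let $R=dP_\theta/dP_0$ for one observation. As $\theta\to\theta_0$,
\begin{equation}\label{eq:KL}
\E_\theta\log R=(1+o(1))\Delta,\qquad\E_\theta(\log R)^2\lesssim\Delta.
\end{equation}
For the first claim write $R\log R-R+1=\frac12(R-1)^2\Psi(R)$, where $\Psi$ is bounded and continuous on $[0,\infty)$ with $\Psi(1)=1$. Along any sequence $\theta\to\theta_0$, regularity gives $R\to1$ in probability, $\E_0(R-1)^2\sim2\Delta$, and uniform integrability of $(R-1)^2/\Delta$. The second claim follows from $R(\log R)^2\le(R-1)^2$.

Below $\eta\in(0,1/4)$ is fixed while $n\to\infty$. The constant $C$ and the constants in $O(\eta)$ do not depend on $\eta$.

\subsection{Lower bound}

The first step is to show that, uniformly over $(\mathcal F_t)$ stopping times with values in $\{1,\dots,n\}$,
\begin{equation}\label{eq:test}
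\E\tau\ge\{Q(\tau=n)-o(1)\}\,\Gamma\ell_1\ell_2.
\end{equation}
Call $u\in[n^\eta,n^{1-\eta}]$ \emph{good} if $H(u)\le e^{-(1-\eta)\ell_2}$. By \eqref{eq:H}, the other points of this interval have $du/u$ measure at most $\ell_1^{1-\eta}$. So the good points have measure $(1-2\eta-o(1))\ell_1$.

Take a good $u$, and $\theta$ with $u\Delta\le(1-3\eta)\ell_2$. The event $G$ of Lemma \ref{lem:Farrell} has $P_0(G)\lesssim\eta^{-2}\ell_2e^{-(1-\eta)\ell_2}$. Let $X$ be the log likelihood ratio of $P_\theta$ to $P_0$ on $\mathcal F_u$. By \eqref{eq:KL}, under $P_\theta$ it has mean at most $(1-3\eta+o(1))\ell_2$ and variance $O(\ell_2)$. Chebyshev's inequality gives
\[
P_\theta(G)\le e^{(1-2\eta)\ell_2}P_0(G)+P_\theta\{X>(1-2\eta)\ell_2\}=o(1).
\]
Lemmas \ref{lem:Farrell} and \ref{lem:Q}(b) now give $P_\theta(\tau>u)\ge Q(\tau=n)-C\eta-o(1)$. By \eqref{eq:area} these $\theta$ have prior mass $(1-3\eta+o(1))\Gamma\ell_2/u$. All error terms are uniform in $\tau$, $u$ and $\theta$. Integrating over good $u$ gives $\E\tau\ge\{Q(\tau=n)-O(\eta)-o(1)\}\Gamma\ell_1\ell_2$. As $\eta$ is arbitrary, \eqref{eq:test} follows.

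Now take a blind rule. For $0<x\le1$ let $\tau_x$ be the first $t$ with $A_t<x$, or $n$ if there is none. Then
\[
T=\int_0^1\E\tau_x\,dx,\qquad Q(\tau_x=n)=Q(A_{n-1}\ge x).
\]
Choose a quantile $x_\eta\in(0,1]$ with $Q(A_{n-1}\ge x_\eta)\ge\eta$ and $Q(A_{n-1}\le x_\eta)\ge1-\eta$. For $x\le x_\eta$ we have $Q(\tau_x=n)\ge\eta$, so the error in \eqref{eq:test} becomes a factor $1-o(1)$. Integrating over these $x$,
\[
T\ge(1-o(1))\,\Gamma\ell_1\ell_2\,\E_Q\min\{A_{n-1},x_\eta\}.
\]
By Cauchy--Schwarz, $v\E_Q\min\{A_{n-1},x_\eta\}\ge Q(A_{n-1}\le x_\eta)^2\ge(1-\eta)^2$. The bounds are uniform over rules, so $\liminf\Lb/(\ell_1\ell_2)\ge\Gamma$.

\subsection{Upper bound}

Truncate $I^{-1/2}\psi$, then centre and standardise it. This gives a bounded function $\varphi$ with mean zero and identity covariance under $P_0$. As the truncation level grows, $\E_0(\varphi\psi^{\mathsf T})\to I^{1/2}$. So the level can be fixed to give
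\begin{equation}\label{eq:phi}
|\E_\theta\varphi|^2\ge2(1-\eta)\Delta\qquad\text{for $\theta$ near $\theta_0$.}
\end{equation}
Consider the grid of times $\lceil(1+\eta)^jn^\eta\rceil\le n^{1-\eta}$, $j\ge0$. Let $\sigma$ be the first grid time $t$ with
\[
\Big|\sum_{i\le t}\varphi(Y_i)\Big|^2>2(1+\eta)\ell_2t,
\]
or $\infty$ if there is none. There is a finite set of unit vectors, depending only on $\eta$, such that this inequality forces the projection of the sum on one of them to exceed $\{2(1+\eta/2)\ell_2t\}^{1/2}$. By Bernstein's inequality each such event has $P_0$ probability at most $e^{-(1+\eta/2-o(1))\ell_2}$. There are $O(\ell_1)$ grid times, so $P_0(\sigma<\infty)\to0$. By Lemma \ref{lem:Q}(b), $Q(\sigma<\infty)\to0$ too.

Let $A'$ be the rule \eqref{eq:rule} with all $h_k=\ell_1^{-2}$. Put $A_t=A'_t$ for $t<\sigma$, and $A_t=\eta A'_t$ for $t\ge\sigma$. Then
\[
1/A_{n-1}\le1+\eta^{-1}(1/A'_{n-1}-1)+\eta^{-1}\ind\{\sigma<\infty\},
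\]
so $v\to1$ by \eqref{eq:upper}.

For $1\le t<n$, the last inspection of $A'$ up to time $t$ is later than $t/4$. Lemma \ref{lem:M} therefore gives
\begin{equation}\label{eq:coarse}
\E A'_t\le C\ell_2/t,\qquad\E_\theta A'_t\lesssim\ell_1^2e^{-\kappa tr^2/12}.
\end{equation}
Times outside $[n^\eta,n^{1-\eta}]$ thus contribute at most $(O(\eta)+o(1))\ell_1\ell_2$ to $T$. For $t$ inside this interval,
\[
\E A_t\le C\eta\ell_2/t+\int\E_\theta[A'_t\ind\{\sigma>t\}]\,d\Pi.
\]
Split the integral into three regions.
\begin{itemize}
\item[(i)] $t\Delta\le(1+\eta)^3\ell_2/(1-\eta)$. By \eqref{eq:area} this contributes at most $(1+O(\eta)+o(1))\Gamma\ell_2/t$.
\item[(ii)] The remaining $\theta$ with $tr^2\le48\ell_2/\kappa$. These are near $\theta_0$ and have mass $O(\ell_2/t)$. The last grid time $t'\le t$ satisfies $t'\ge t/(1+\eta)$, so \eqref{eq:phi} gives $t'|\E_\theta\varphi|^2\ge2(1+\eta)^2\ell_2$. Chebyshev's inequality at time $t'$ gives $P_\theta(\sigma>t)=O(1/\ell_2)$. The contribution is $O(1/t)$.
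\item[(iii)] All other $\theta$. Here \eqref{eq:coarse} gives $\E_\theta A'_t\lesssim e^{-\kappa tr^2/24}$, so the contribution is $O(1/t)$ by \eqref{eq:shell}.
\end{itemize}
Summing over $t$ gives $T\le(1+O(\eta)+o(1))\Gamma\ell_1\ell_2$. As $\eta$ is arbitrary, $\limsup\Lb/(\ell_1\ell_2)\le\Gamma$.

\section{Proof of Lemma \ref{lem:C4}}\label{app:C4}

Acceptance means that $\xi_n$ lies in the ball with centre $\sqrt n(s_n-\mu(\theta))$ and radius $\sqrt n\,\epsilon_n$. The centre is bounded when $r\le n^{-1/2}$. For every $\theta$, acceptance implies $|\xi_n|\ge\sqrt n\,r-C$.

In case (a) take $q_n=1$. The upper bound in C4 follows from $\|\E_\theta(L\mid\mathcal F_m)\|^2_\theta\le\E_\theta L$ and \eqref{eq:subg}. For the lower bound take any sequence $\theta_n$ with $r(\theta_n)\le n^{-1/2}$. By C1, C2 and Cauchy--Schwarz, the covariance of $f(Y_1)$ under $\theta_n$ converges to that under $\theta_0$. By Lyapunov's theorem $\xi_n$ has a nonsingular Gaussian limit. The balls have bounded centres and radii bounded below, so $\liminf\E_{\theta_n}L>0$.

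In case (b) take $q_n=(\sqrt n\,\epsilon_n)^d$. The lower bound follows from the lower bound on the density. For the upper bound split the data into $Y_{1:m}$ and two further blocks of nearly equal size. Let $\xi^{(1)},\xi^{(2)},\xi^{(3)}$ be the versions of $\xi$ for these blocks. Since $|\xi_n|\le3\max_j|\xi^{(j)}|$,
\[
L\lesssim e^{-anr^2/36}\sum_{j=1}^3L\,e^{a|\xi^{(j)}|^2/2}.
\]
In the $j$th term, first integrate over a block $i\in\{2,3\}$ with $i\ne j$. Given the other blocks, acceptance confines $\xi^{(i)}$ to a ball of volume $O(q_n)$. The bound on the density and \eqref{eq:subg} then give
\[
\E_\theta(L\mid\mathcal F_m)\lesssim q_ne^{-anr^2/36}\big(1+e^{a|\xi^{(1)}|^2/2}\big).
\]
The last factor has bounded $L^2(P_\theta)$ norm by \eqref{eq:subg}, which completes the proof.

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Aronow, P.~M., Kallus, N. and Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
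\item Cao, X., Wang, S. and Zhou, Y. (2026). A multifidelity approximate Bayesian computation with pre-filtering. arXiv:2602.01770.
\item Carpentier, A. and Valko, M. (2015). Simple regret for infinitely many armed bandits. \emph{ICML}. arXiv:1505.04627.
\item Chen, L., Li, J. and Qiao, M. (2017). Towards instance optimal bounds for best arm identification. \emph{COLT}. arXiv:1608.06031.
\item Everitt, R.~G. and Rowi\'nska, P.~A. (2021). Delayed acceptance ABC-SMC. \emph{Journal of Computational and Graphical Statistics}, 30. arXiv:1708.02230.
\item Farrell, R.~H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Annals of Mathematical Statistics}, 35.
\item Frazier, D.~T., Martin, G.~M., Robert, C.~P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika}, 105.
\item Li, W. and Fearnhead, P. (2018). On the asymptotic efficiency of approximate Bayesian computation estimators. \emph{Biometrika}, 105.
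\item Prangle, D. (2015). Lazier ABC. arXiv:1501.05144.
\item Prangle, D. (2016). Lazy ABC. \emph{Statistics and Computing}, 26. arXiv:1405.7867.
\item Prescott, T.~P. and Baker, R.~E. (2020). Multifidelity approximate Bayesian computation. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 8.
\item Prescott, T.~P., Warne, D.~J. and Baker, R.~E. (2021). Efficient multifidelity likelihood-free Bayesian inference with adaptive computational resource allocation. arXiv:2112.11971.
\item Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\item Yao, J., Zhao, J. and Zhou, X. (2026). Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.
\end{list}

\end{document}
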